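# The Exact Order of Optimality Conditions for Generic Families of Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study smooth minimax problems with infinitely many inequality constraints, where the decision set is a manifold with corners and the index sets are compact manifolds with corners. At points with finitely many active indices we give a necessary and a sufficient optimality condition of order $k$. In a generic family with $r$ parameters, the two conditions apply and coincide at every feasible point for $k=\max\{r+2,2r-2\}$. For min-max-min problems, and for every greater depth of nesting, the same holds with $k=\max\{r+2,2r\}$. No constraint qualification is used. For every $r$ and every depth, an example stable under perturbation shows that no test of lower order can decide optimality.

## 1. Introduction

This paper is concerned with local minimizers of the problem

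$$(P)\qquad \begin{aligned}&\text{minimize } F(x):=\max_{\alpha_1\in Q_1}\ \min_{\alpha_2\in Q_2}\ \max_{\alpha_3\in Q_3}\cdots\ f(x,\alpha_1,\dots,\alpha_d)\\ &\text{subject to}\\ &G(x):=\max_{\beta_1\in B_1}\ \min_{\beta_2\in B_2}\ \max_{\beta_3\in B_3}\cdots\ g(x,\beta_1,\dots,\beta_d)\le 0\ \text{ and }\ x\in C.\end{aligned}$$

Here $f$ and $g$ are smooth, $C\subset\mathbb R^n$ is a manifold with corners, and the $Q_i$, $B_i$ are compact manifolds with corners. We call $d$ the depth. For $d=1$, (P) is the minimax problem with infinitely many inequality constraints.

For that problem, with nonsmooth data, Luu and Oettli [14] gave necessary and sufficient conditions of arbitrary order $k$ that involve only the active indices, following Auslender [2] and Studniarski [16]. The necessary conditions are weak inequalities and the sufficient ones are strict, so each $k$ leaves some points undecided. The case $k=2$ is well understood, including the contribution of nearly active indices ([5], [9], [13]). We ask which $k$ removes the gap. For an individual smooth problem no $k$ need do so. We therefore consider generic families with $r$ parameters and demand a decision at every parameter value.

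For $r=0$, generic second-order behaviour is described in [15], [7] and [6] for nonlinear, generalized semi-infinite and semialgebraic programs, respectively. For $r=1$ the critical points are classified in [11] and, for semi-infinite programs, in [12]. Finite constraint systems are classified for $r\le4$ in [8]. We know of no published determination of the required order for semi-infinite or nested problems with arbitrary $r$. Our purpose is to show that it is

$$N(r,d):=\begin{cases}\max\{r+2,\ 2r-2\}&\text{if } d=1,\\ \max\{r+2,\ 2r\}&\text{if } d\ge2.\end{cases}$$

In a generic family, one test on the derivatives of order at most $N(r,d)$ at the active indices characterizes the local minimizers (Theorem 5.2). For suitable sets $C$, $Q_i$ and an open set of families, fewer derivatives do not determine the answer (Theorem 6.1). The order does not depend on any dimension, and it stops increasing at depth two.

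A single function of one variable requires order $r+2$. We also show that, in a generic family, every local minimizer of (P) is strict of order $r+2$. Nevertheless, for large $r$, recognizing a minimizer can take about twice as many derivatives. The reason is that an active index can split into two optimal indices whose odd-order contributions cancel. This is a higher-order relative of Kawasaki's envelope-like effect [13].

The plan of estimating the codimension of the undecided jets comes from singularity theory (see [1], [17]). Sections 2 and 3 contain the necessary and the sufficient conditions. Section 4 estimates the size of the gap between them. Section 5 treats generic families, and Section 6 proves sharpness.

## 2. Higher-Order Necessary Optimality Conditions

**Basic Assumption 2.1:** *The sets $C\subset\mathbb R^n$ and $Q_i,B_i\subset\mathbb R^{n'}$ are manifolds with corners: each of their points is the origin of a smooth chart of the ambient space in which the set is $\mathbb R^a\times\mathbb R_+^b\times\{0\}$. The $Q_i$ and $B_i$ are compact and nonempty, except that $B_1=\emptyset$ (no constraint) is allowed. The functions $f,g$ are $C^\infty$ on $\mathbb R^n\times(\mathbb R^{n'})^d$.*

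This assumption holds throughout. It covers finite sets, boxes, balls and spheres. The letter $c$ denotes small positive constants.

Let $F_i(x,\alpha_1,\dots,\alpha_i)$ be the result of performing only the last $d-i$ optimizations in $F$, and define $G_i$ likewise. Let $x_0$ be feasible. A string $(\alpha_1,\dots,\alpha_i)$ is *active* if $F_l(x_0,\alpha_1,\dots,\alpha_l)=F(x_0)$ for all $l\le i$. A string $(\beta_1,\dots,\beta_i)$ is active if $G_l(x_0,\beta_1,\dots,\beta_l)=0$ for all $l\le i$. Together with a root $o$, the active strings form the *active tree*. For $d=1$ its leaves are the usual active indices.

Suppose that this tree is finite. For each node choose a chart centred at its last index, and for the root choose one centred at $x_0$. Then $f-F(x_0)$ and $g$, read at the leaves, form an object of the following kind.

**Definition 2.2:** A *game* $\varphi$ consists of

- a finite tree with root $o$, all of whose leaves have depth $d$;
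- for each node $v$, a cone $K_v=\mathbb R^{a_v}\times\mathbb R_+^{b_v}$ with variable $y_v=(y_v',y_v'')$, where we write $y_o=x$;
- for each leaf $\ell$, a smooth germ $\varphi_\ell(z_\ell,y_\ell)$ vanishing at the origin.

Here $z_v$ collects the variables of the proper ancestors of $v$. At the leaf $\ell$ we put $\rho:=|(z_\ell,y_\ell)|$, the Euclidean norm.

Given $x$, two players alternately choose a child of the current node and a value of its variable. Nodes of odd depth belong to the maximizer and nodes of even depth to the minimizer. For $\varepsilon=(\varepsilon_1,\dots,\varepsilon_d)$, let $\mathrm{Val}_\varepsilon[\varphi](x)$ be the resulting iterated maximum and minimum of the payoffs $\varphi_\ell$, when the variables of depth $i$ are restricted by $y_v\in K_v$, $|y_v|\le\varepsilon_i$.

The phrase *for small $\varepsilon$* means: for all sufficiently small $\varepsilon_d$, for all $\varepsilon_{d-1}$ sufficiently small in terms of $\varepsilon_d$, and so on. Accordingly, $\lim_\varepsilon$ stands for $\lim_{\varepsilon_d\downarrow0}\cdots\lim_{\varepsilon_1\downarrow0}$. For $d=1$ this is the localization used for local minimax points in [10]. We define

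$$\theta_k(\varphi):=\lim_\varepsilon\ \liminf_{x\to0,\ x\in K_o\setminus\{0\}}\ \mathrm{Val}_\varepsilon\big[\varphi/\rho^k\big](x)\ \in[-\infty,+\infty],\tag{2.1}$$

with $\theta_k=+\infty$ if $K_o=\{0\}$. The limits exist by monotonicity in each $\varepsilon_i$. Taking signs commutes with attained maxima and minima. Hence, for $x\neq0$ and $t\in\mathbb R$,

$$\mathrm{Val}_\varepsilon[\varphi/\rho^k](x)-t\quad\text{and}\quad \mathrm{Val}_\varepsilon[\varphi-t\rho^k](x)\quad\text{have the same sign.}\tag{2.2}$$

**Lemma 2.3:**

*(a) $\theta_k(\varphi)$ depends only on the $k$-jet of $\varphi$, that is, on the Taylor polynomials of degree $k$ of the $\varphi_\ell$. It is a semialgebraic function of this jet.*

*(b) For even $k$, $\theta_k(\varphi+t\rho^k)=\theta_k(\varphi)+t$.*

*(c) If $\theta_k>0$, then $\theta_{k+1}=+\infty$. If $\theta_k<0$, then $\theta_{k+1}=-\infty$.*

*(d) For the game of (P) at $x_0$, the sign of $\theta_k$ does not depend on the charts.*

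**Proof:** The Taylor remainder is $o(\rho^k)$, and for polynomials (2.1) is given by a first-order formula. So (a) follows from the Tarski–Seidenberg theorem [3]. Assertion (b) is immediate. For (c), use (2.2) and the fact that $M\rho^{k+1}\le t\rho^k$ near $0$ for any $M,t>0$. A change of charts alters $\rho$ by a factor bounded above and below, and replaces the balls by comparable neighbourhoods. So (d) follows from (2.2) and monotonicity. $\square$

We next define germs $V_v(z_v,y_v)$ and $W_v(z_v)$ from the leaves upward. At a leaf, $V_v:=\varphi_v$. At any other node, $V_v$ is the maximum or minimum of the $W_w$ over the children $w$, according to their owner. For $v\ne o$, suppose that

$$y_v=0\text{ is a strict local optimum of }V_v(0,\cdot)\text{ on }K_v\text{ for the owner of }v.\tag{2.3}$$

Then $W_v(z)$ is the optimal value of $V_v(z,\cdot)$ on a small ball in $K_v$. The optimal points tend to $0$ with $z$, so this germ does not depend on the ball. The game is *admissible* if (2.3) holds for all $v\ne o$. In that case, for small $\varepsilon$, we have $\mathrm{Val}_\varepsilon[\varphi]=V_o$ near $0$.

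In (P) the optimal indices depend upper semicontinuously on the earlier variables. So, in the game of (P), the $V_v$ with $v\neq o$ are the germs of $F_i-F(x_0)$ and $G_i$. Finiteness of the tree gives (2.3), and

$$V_o=\Phi:=\max\{F-F(x_0),\ G\}.$$

We use *below $v$* to include $v$ itself. Let $M_v$ be the space of vectors $\lambda$, indexed by the leaves below $v$, such that

$$\sum_\ell\lambda_\ell\,\frac{\partial\varphi_\ell}{\partial y_w'}(0)=0\quad\text{for all } w\text{ below }v.$$

Put $m_v:=\dim M_v$. We call $x_0$ *critical* if $m_o\ge1$. This is a Fritz John condition without sign restrictions, as in [11].

**Lemma 2.4:** *Let (2.3) hold at all nodes strictly below $v$, and let $0$ be a local minimizer or maximizer of $V_v(0,\cdot)$ on $K_v$. Then $m_v\ge1$.*

**Proof:** If $m_v=0$, there are vectors $e_w\in\mathbb R^{a_w}\times\{0\}$, for $w$ below $v$, along which every $\varphi_\ell$ below $v$ has derivative $-1$. Near the origin, the simultaneous translation $y_w\mapsto y_w+te_w$ with small $t>0$ thus lowers these payoffs by at least $t/2$. It maps each $K_w$ onto itself, and optimal points stay near $0$. By induction from the leaves, it lowers each $V_w$ by at least $t/2$. Hence $t\mapsto V_v(0,te_v)$ is strictly decreasing on a neighbourhood of $0$, a contradiction. $\square$

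**Theorem 2.5:** *Let $x_0$ be a local minimizer for (P) with finite active tree. Then $x_0$ is critical, and $\theta_k\ge0$ for every $k$.*

**Proof:** A point of $C$ with $\Phi<0$ is feasible and better than $x_0$. So $\Phi\ge0$ on $C$ near $x_0$. Apply Lemma 2.4 at the root, and (2.2) with $t=0$. $\square$

## 3. Higher-Order Sufficient Optimality Conditions

**Definition 3.1** (cf. [2], [16]): A feasible point $x_0$ is a *strict local minimizer of order $k$* if there is $c>0$ with $F(x)\ge F(x_0)+c|x-x_0|^k$ for all feasible $x$ near $x_0$.

**Theorem 3.2:** *Let $x_0$ be feasible, with finite active tree and $\theta_k>0$. Then $x_0$ is a strict local minimizer of order $k$ for (P).*

**Proof:** Take $0<t<\theta_k$. By (2.2), for small $\varepsilon$ we have $\mathrm{Val}_\varepsilon[\varphi-t\rho^k](x)\ge0$ for all $x\in K_o\setminus\{0\}$ near $0$. Since $\rho\ge|x|$, this gives $\Phi(x)\ge t|x|^k>0$. At a feasible point $G\le0$, so there $\Phi=F-F(x_0)$. $\square$

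**Example:** For one unconstrained smooth function at a critical point, $\theta_2$ is half the least eigenvalue of the Hessian. In general, by Lemma 2.3(a), the conditions $\theta_k\ge0$ and $\theta_k>0$ are finite Boolean combinations of polynomial inequalities in the derivatives of order at most $k$.

## 4. The Gap between the Two Conditions

Fix a tree with $L$ leaves and the cones $K_v$. Let $J^k$ be the vector space of $k$-jets of games. The *excess* of a semialgebraic set $\Sigma\subset J^k$ is

$$\operatorname{ex}\Sigma:=\operatorname{codim}\Sigma+(L-1)-\sum_v a_v .$$

For an arbitrary set $U$, the statement $\operatorname{ex}U\ge e$ means that $U$ lies in a semialgebraic set of excess at least $e$. We shall see that generic $r$-parameter families avoid sets of excess greater than $r$.

A jet is *critical* if $m_v\ge1$ for all $v$. Let $U_k$ be the set of critical $k$-jets of admissible games with $\theta_k=0$. By Lemma 2.3(c), truncation maps $U_{k+1}$ into $U_k$.

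We use two facts from [3]. A semialgebraic subset of a semialgebraic manifold that has empty interior has smaller dimension. Also, the dimension of a semialgebraic set is at most that of a projection plus the largest dimension of a fibre.

We say that a semialgebraic property *costs one condition in degree $k$* if, for fixed terms of lower degree, the terms of degree $k$ having the property form a set with empty interior. Costs in different degrees add up. By Lemma 2.3(b),

$$\theta_k=0\text{ costs one condition in degree }k\text{ whenever }k\text{ is even.}\tag{4.1}$$

The work lies in the odd degrees, and we begin with degree one.

The derivatives $\partial\varphi_\ell/\partial y_v(0)$, for $\ell$ below $v$, form the *block* of $v$. The blocks are independent coordinates on $J^1$. Choose a basis of $M_v$ as a semialgebraic function of the blocks below $v$. Whenever possible, choose it *normalized*, meaning that each basis vector has coordinate sum $1$.

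The bases at the children of $v$ give $\mu_v:=\sum_w m_w$ independent vectors $\lambda^i$. At a leaf we put $\mu_v:=1$ and $\lambda^1:=1$. Let $A_v$ be the matrix with rows $\sum_\ell\lambda^i_\ell\,\partial\varphi_\ell/\partial y_v(0)$, and let $A_v'$ be the part acting on $y_v'$. Then $M_v$ is identified with the left kernel of $A_v'$.

Write $\mathbf 1=(1,\dots,1)$. A *mean* is a Lipschitz, positively homogeneous function $\Gamma$ on $\mathbb R^\mu$ with $\Gamma(\xi+t\mathbf 1)=\Gamma(\xi)+t$. The maximum and the minimum of the coordinates are means.

**Lemma 4.1:**

*(a) The critical $1$-jets have excess $\ge0$. Those with $m_o>1$, or with $m_v>1$ and $\ker A_v'\ne0$ for some $v$, have excess $\ge1$.*

*(b) Let $\Gamma$ be a mean on $\mathbb R^{\mu_v}$ that depends semialgebraically on the blocks strictly below $v$. Consider the critical $1$-jets for which $\Gamma(A_vy)\ge0$ on $K_v$, with equality at some $y$ satisfying $(A_vy,y'')\ne0$. They have excess $\geq1$. The same holds with $\Gamma(A_vy)\le0$.*

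**Proof:** Fix the numbers $m_v$ and choose the blocks from the leaves upward. Given the earlier blocks, $A_v$ is a surjective linear function of the block of $v$. Put $k_v:=\dim\ker A_v'=a_v-\mu_v+m_v$. Prescribing the rank of $A_v'$ has codimension $m_vk_v\ge k_v$. Moreover,

$$\sum_v k_v=\sum_v a_v-L+m_o.\tag{4.2}$$

So the excess is at least $m_o-1+\sum_v(m_v-1)k_v$, which proves (a).

For (b), let equality hold at $y_0$, and put $\omega(y):=\langle A_vy_0,A_vy\rangle+\langle y_0'',y''\rangle$. This form vanishes on $\ker A_v'\times\{0\}$. Replacing $A_vy$ by $A_vy-\tau\omega(y)\mathbf 1$ therefore preserves the rank of $A_v'$ for small $\tau>0$. It makes the value of $\Gamma$ at $y_0$ negative. Hence the matrices in question have empty interior in the manifold of matrices with the prescribed rank of $A'_v$. The other case is symmetric. $\square$

We now define *nondegenerate* nodes recursively. Write $\operatorname{osc}\xi:=\max_i\xi_i-\min_i\xi_i$. Suppose that all children of $v$ are nondegenerate. Lemma 4.3 below, applied to the children, gives

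$$V_v(z,y)=\Gamma_v(\psi(z,y))+o(\operatorname{osc}\psi(z,y))\quad\text{as }(z,y)\to0.\tag{4.3}$$

Here $\Gamma_v$ is a mean that depends only on the blocks strictly below $v$. The germ $\psi$ is smooth with values in $\mathbb R^{\mu_v}$, and $\psi(0)=0$. Its differential at $0$ has the rows $\sum_\ell\lambda^i_\ell\,D_{(z,y)}\varphi_\ell(0)$, so $D_y\psi(0)=A_v$. At a leaf, (4.3) holds with $\psi=\varphi_v$. We describe the case of even depth; for odd depth one works with $-V_v$.

**Regularity Condition 4.2:**

*(i) $m_v=1$, or $A_v'$ is injective;*

*(ii) $\Gamma_v(A_vy)>0$ for all $y\in K_v$ with $(A_vy,y'')\ne0$.*

Condition (ii) implies $\mathbf 1\notin\operatorname{range}A_v'$, because $\Gamma_v(-\mathbf 1)<0$. So the basis of $M_v$ is normalized. Its expression in terms of the $\lambda^i$ is an $m_v\times\mu_v$ matrix $\Lambda$ with $\ker\Lambda=\operatorname{range}A_v'$ and $\Lambda\mathbf 1=\mathbf 1$.

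If $m_v=1$, put $\chi:=\Lambda\psi$ and $\delta:=\psi-\chi\mathbf 1\in\operatorname{range}A_v'$. Let $s$ be the orthogonal projection of $y'$ onto $\ker A_v'$. For fixed small $z$, the functions $(s,\delta,y'')$ are local coordinates in place of $y$. Let $\chi_v(z,s)$ be the value of $\chi$ at $\delta=0$, $y''=0$. By (4.3), it equals $V_v$ there. The function $\chi_v(0,\cdot)$ has a critical point at $0$, whose Hessian we denote by $H_v$.

The node $v$ is *nondegenerate* if its children are, Condition 4.2 holds, and, in the case $m_v=1$, $H_v$ is positive definite.

**Lemma 4.3:** *Let $v\ne o$ be nondegenerate. Then (2.3) holds, and*

$$W_v=\tilde\Gamma(\tilde\psi)+o(\operatorname{osc}\tilde\psi).$$

*Here $\tilde\Gamma$ is a mean depending only on the blocks below $v$, and $\tilde\psi$ is a smooth germ with $\tilde\psi(0)=0$ and $D\tilde\psi(0)=\Lambda D_z\psi(0)$. Moreover, for some $c>0$ and all small $z$ and $y\in K_v$,*

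$$|V_v(z,y)-W_v(z)|\ge c|y|^2\quad\text{whenever } c|y|\ge|z|.\tag{4.4}$$

**Proof:** First let $m_v=1$. The differential of $\chi$ in $y$ at $0$ has the form $\langle\nu,y''\rangle$. Hence

$$V_v=\chi_v(z,s)+\langle\nu,y''\rangle+\Gamma_v(\delta)+o(|\delta|+|y''|).$$

The sum of the two middle terms equals $\Gamma_v(A_v\bar y)$ for some $\bar y$ with $\bar y''=y''$ and $A_v\bar y=\langle\nu,y''\rangle\mathbf 1+\delta$. By (ii) and homogeneity, $V_v\ge\chi_v(z,s)+c(|\delta|+|y''|)$. Since $H_v$ is positive definite, the local minimizer $y(z)$ is unique and smooth, and $V_v-W_v\ge c|y-y(z)|^2$. All claims follow, with $\tilde\psi=W_v$.

Now let $m_v>1$. Then $A_v'$ is injective, so $\Gamma_v(A_ve)\ge c|e|$ on $K_v$. Choose a complement $E$ of $\operatorname{range}A_v'$ that contains $\mathbf 1$. The implicit function theorem gives a smooth $y(z)\in\mathbb R^{a_v}\times\{0\}$ with $y(0)=0$ and $\xi(z):=\psi(z,y(z))\in E$. For small $e\in K_v$,

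$$V_v(z,y(z)+e)=\Gamma_v(\xi+A_ve)+o(\operatorname{osc}\xi+|e|),$$

$$\Gamma_v(\xi+A_ve)\ge\Gamma_v(\xi)+c|e|-O(\operatorname{osc}\xi).$$

These relations give (2.3) and (4.4). They also show that both $V_v(z,y(z)+e)$ and $\Gamma_v(\xi+A_ve)$ attain their minima at points with $|e|=O(\operatorname{osc}\xi)$. Thus

$$W_v=\min_{e\in K_v}\Gamma_v(\xi+A_ve)+o(\operatorname{osc}\xi).$$

Finally, $\Lambda$ maps $E$ isomorphically onto $\mathbb R^{m_v}$ and sends $\mathbf 1$ to $\mathbf 1$. So the minimum is a mean of $\tilde\psi:=\Lambda\xi$, and $\operatorname{osc}\xi$ is comparable to $\operatorname{osc}\tilde\psi$. $\square$

We record two features of this construction. First, all choices can be made semialgebraically, and then the $l$-jets of $\psi$ and $\chi_v$, for $l\geq2$, are semialgebraic functions of the $l$-jet of $\varphi$. This uses the fact that the $l$-jet of a nondegenerate partial minimum depends only on the $l$-jet of the function minimized. In particular, nondegeneracy is a semialgebraic property of the $2$-jet.

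Second, suppose that the same function $h(y_v)=O(|y_v|^2)$ is added to all payoffs below $v$. This adds $h\mathbf 1$ to $\psi$ and does not affect nondegeneracy of the children of $v$.

We need one more quantity:

$$\sigma_l(\varphi):=\lim_\varepsilon\ \liminf_{x\to0,\ x\in K_o\setminus\{0\}}|x|^{-l}\,\mathrm{Val}_\varepsilon[\varphi](x).$$

**Lemma 4.4:** *If $\sigma_l(\varphi)=0$, there are arbitrarily small forms $h(x)$ of degree $l$ with $\sigma_l(\varphi+h)<0$.*

**Proof:** Adding $h(x)$ to all payoffs adds it to $\mathrm{Val}_\varepsilon$. For fixed $\varepsilon$, the lower limit is attained along a sequence on which some signed coordinate satisfies $\pm x_i\ge|x|/\sqrt n$. Subtracting $\tau(\pm x_i)^l$, with $\tau>0$, decreases it by at least $\tau n^{-l/2}$. There are finitely many such forms, so one of them achieves this decrease in the limit over $\varepsilon$. $\square$

**Theorem 4.5:** *For every depth, $\operatorname{ex}U_2\ge1$, $\operatorname{ex}U_3\ge2$, and $\operatorname{ex}U_{2j}\ge j+1$ for all $j\ge2$.*

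**Proof:** By Lemma 4.1(a) and (4.1), only the claim about $U_3$ needs proof. Take an admissible game whose jet lies in $U_3$.

*Case 1: some node $v\ne o$ is degenerate.* Choose such a node whose children are all nondegenerate. By symmetry we may take it to be a node of the minimizer. Admissibility and (4.3) give $\Gamma_v(A_vy)\ge0$ on $K_v$. If Condition 4.2 fails, the $1$-jet lies in a set of excess $\ge1$ by Lemma 4.1, and $\theta_2=0$ costs a second condition.

If Condition 4.2 holds, then $m_v=1$ and $H_v$ is not positive definite. Admissibility gives $\chi_v(0,s)\ge0$ for all small $s$. Hence $H_v$ is singular, and the cubic part of $\chi_v(0,\cdot)$ vanishes on $\ker H_v$. Adding a quadratic or cubic form $h(s)$ to all payoffs below $v$ adds $h(s)$ to $\chi_v$. So these two properties cost one condition each, in degrees $2$ and $3$.

*Case 2: all nodes $v\ne o$ are nondegenerate.* By Lemma 4.3, every game with this $2$-jet is admissible. We claim that, for all these games, $\sigma_3\ne0$ implies $\theta_3\ne0$.

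Let $\sigma_3<0$, so that $V_o(x)\le-c|x|^3$ along a sequence $x\to0$. Let the minimizer play optimally for the payoffs $\varphi_\ell$, and let the maximizer play arbitrarily. Call a move *large* if $c|y_v|\ge|z_v|$, with $c$ as in (4.4). Along the play the values $V_v$ do not increase. By (4.4), an optimal move is never large, and each large move lowers the value by at least $c|y_v|^2$. At the final leaf, therefore,

$$\varphi_\ell\le V_o(x)-c\sum_{\rm large}|y_v|^2,\qquad \rho^2=O\Big(|x|^2+\sum_{\rm large}|y_v|^2\Big).$$

Thus $\varphi_\ell\le-c'\rho^3$ with $c'>0$ independent of small $\varepsilon$, and $\theta_3<0$. If $\sigma_3>0$, exchanging the roles of the players gives $\theta_3>0$. This proves the claim.

By the claim and Lemma 4.4, $\theta_3=0$ costs one condition in degree $3$. By (4.1), $\theta_2=0$ costs another in degree $2$. $\square$

At depth one, a further condition can be gained.

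**Theorem 4.6:** *If $d=1$, then $\operatorname{ex}U_5\ge4$, and $\operatorname{ex}U_{2j}\ge j+2$ for all $j\ge3$.*

**Proof:** By (4.1) it suffices to treat $U_5$. The payoffs are $\varphi_i(x,y)$, $i=1,\dots,L$. Let $S_i$ be the Hessian of $\varphi_i$ in $y'$ at $0$. Admissibility gives

$$\nabla_{y'}\varphi_i(0)=0,\qquad\nabla_{y''}\varphi_i(0)\le0,\qquad S_i\le0.$$

It also shows that the cubic part of $\varphi_i(0,y',0)$ vanishes on $\ker S_i$.

We first show that $\theta_k\le0$ yields a sequence $x_\nu\to0$ in $K_o\setminus\{0\}$ with

$$\limsup_{\nu\to\infty,\ y\to0,\ y\in K_i}\ \varphi_i(x_\nu,y)/\rho^k\le0\quad\text{for all }i.\tag{4.5}$$

Write $R_i:=\varphi_i/\rho^k$. Choose $\varepsilon_l\downarrow0$ so that each set

$$X_l:=\{x\in K_o\setminus\{0\}\mid R_i(x,y)<1/l\ \text{ for all } i\text{ and all }y\in K_i,\ |y|\le\varepsilon_l\}$$

accumulates at $0$. Then $R_i(0,y)\le1/l$ for $0<|y|\le\varepsilon_l$. Take $x_\nu\in X_\nu$ with $|x_\nu|<1/\nu$, so small that $R_i(x_\nu,y)\le R_i(0,y)+1/\nu$ for $\varepsilon_\nu\le|y|\le\varepsilon_1$. For $\nu\ge l$ and $|y|\le\varepsilon_l$ we obtain $R_i(x_\nu,y)\le2/l$. This proves (4.5). We may assume that $x_\nu/|x_\nu|\to e$.

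*Case 1: all $S_i$ are negative definite.* We show that $\theta_k=0$ costs one condition in every degree $k\ge3$. Degrees $2,3,4,5$ then give the result.

Let $\theta_k=0$. Take $\nu$ large and $y\in K_i$ small, and suppose that $R_i(x_\nu,y)\ge-1$. Since $\varphi_i(x_\nu,0)\le|x_\nu|^k$, Taylor's formula gives

$$-2\rho^3\le\varphi_i(x_\nu,y)-\varphi_i(x_\nu,0)\le-c|y'|^2+O\big((|x_\nu|+|y''|)\rho+\rho^3\big).$$

Hence $\rho=O(|x_\nu|+|y''|)$. Let $\omega_i(x,y)$ be $\langle e,x\rangle$ plus the sum of the coordinates of $y''$. At the points considered we have $\omega_i\ge c\rho$.

Now replace $\varphi_i$ by $\varphi_i-\tau\omega_i^k$ with small $\tau>0$. At these points the new ratio is at most $o(1)-\tau c^k$, by (4.5). At points with $R_i<-1$ it is at most $-1/2$. So the new game has $\theta_k<0$, as required.

*Case 2: some $S_i$, say $S_1$, is singular.* The singularity of $S_1$, the vanishing of the cubic part on its kernel, and $\theta_4=0$ cost one condition each, in degrees $2,3,4$. We may therefore discard all jets that satisfy one more condition in degree $1$ or $2$. Using Lemma 4.1 for degree $1$, we may assume the following, where $A:=A_o$ has the rows $\nabla_x\varphi_i(0)$:

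- all entries of each $\nabla_{y''}\varphi_i(0)$ are negative, and $m_o=1$;
- $\ker S_1$ is a line, and $S_i$ is nonsingular for $i\ge2$;
- either $Ae<0$ componentwise for some $e\in K_o$, or Condition 4.2 holds at the root with $\Gamma_o=\max$.

At the first leaf write $y'=(a,b)$, where $a$ is the coordinate along $\ker S_1$. Maximize $\varphi_1$ locally over $(b,y'')$, and the other $\varphi_i$ over $y$. This gives smooth values $\psi_i$ and smooth maximizers $\hat y_i$, all vanishing at $0$, with

$$\varphi_1\le\psi_1(x,a)-c|y-\hat y_1(x,a)|^2,\qquad \varphi_i\le\psi_i(x)-c|y-\hat y_i(x)|^2\quad(i\ge2).\tag{4.6}$$

By admissibility, $\psi_1(0,a)=-\kappa a^4+\kappa'a^5+O(a^6)$, where $\kappa\ge0$, and $\kappa=0$ forces $\kappa'=0$. Adding $\tau a^l$ to $\varphi_1$ adds it to $\psi_1$. So $\kappa=\kappa'=0$ costs one condition in each of the degrees $4$ and $5$. With degrees $2$ and $3$, this makes four.

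It remains to treat $\kappa>0$. We show that, apart from one more condition in degree $2$, we then have $\theta_4\ne0$. By (4.6), $\theta_4<0$ holds as soon as there is a curve $x(t)=O(t)$ in $K_o\setminus\{0\}$ such that, for small $t>0$ and small $a$,

$$\psi_1(x(t),a)\le-c(t^2+a^4),\qquad\psi_i(x(t))\le-ct^2\quad(i\ge2).\tag{4.7}$$

If $Ae<0$, take $x(t)=te$.

Otherwise Condition 4.2 holds at the root. Let $\lambda$ be the normalized vector spanning $M_o$. For every $\xi$, the vector $\xi-\langle\lambda,\xi\rangle\mathbf 1$ lies in the range of $A'$. So $\langle\lambda,\xi\rangle<\max_i\xi_i$ for nonconstant $\xi$, and hence all $\lambda_i>0$. Also $\langle\lambda,Ax\rangle\ge0$ on $K_o$, because $x'$ can be changed so that $Ax$ becomes $\langle\lambda,Ax\rangle\mathbf 1$.

Let $\varphi_i^{(2)}$ be the quadratic part of $\varphi_i$, and put

$$E_0:=\ker A'\times\{0\},\qquad \pi(e):=D_x\partial_a\varphi_1(0)\,e,\qquad E_1:=E_0\cap\ker\pi,$$

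$$q(e):=\sum_i\lambda_i\max_{y'}\varphi_i^{(2)}(e,y',0)\qquad(e\in E_1).$$

Then $q$ is the restriction to $E_1$ of the quadratic part of $\lambda_1\psi_1(x,0)+\sum_{i\ge2}\lambda_i\psi_i(x)$. If $E_0\ne0$, the vanishing of $\pi$ on $E_0$ is a further condition on the mixed quadratic terms. Degeneracy of $q$ is a further condition on the quadratic terms in $x$, as one sees by adding $\tau|x|^2$ to all payoffs. We discard both cases.

Suppose that $q$ is positive definite, which includes the case $E_1=0$. We show that $\theta_2>0$, by the classical second-order argument (cf. [9]). If not, take $x_\nu$ and $e$ from (4.5) with $k=2$. The choice $y=0$ gives $Ae\le0$, so $e\in E_0$. Next take $y=|x_\nu|(y_i',0)$ at the $i$-th leaf, multiply by $\lambda_i$ and add. Since $\langle\lambda,Ax_\nu\rangle\ge0$, we get

$$\sum_i\lambda_i\varphi_i^{(2)}(e,y_i',0)\le0\quad\text{for all }y_1',\dots,y_L'.$$

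This forces $\pi(e)=0$ and $q(e)\le0$, a contradiction. Hence $\theta_2>0$ and $\theta_4=+\infty$.

Finally suppose that $q(e)<0$ for some $e\in E_1$. On the subspace $x''=0$, consider the equations

$$\psi_1(x,0)=\psi_2(x)=\dots=\psi_L(x),\qquad\partial_a\psi_1(x,0)=0.$$

Their differentials at $0$ are independent and have common kernel $E_1$. So they hold along a smooth curve $x(t)=te+O(t^2)$, defined for both signs of $t$. Taking the combination with weights $\lambda_i$ shows that the common value of the $\psi_i$ is $q(e)t^2+O(t^3)$. The function $\partial_a^2\psi_1(x(t),0)$ vanishes at $t=0$. After reversing the curve if necessary, it is bounded above by $O(t^2)$ for $t>0$. Taylor's formula in $a$ gives

$$\psi_1(x(t),a)\le q(e)t^2-\tfrac\kappa2a^4+O\big(t^3+t^2a^2+t|a|^3\big).$$

Since $t|a|^3\le|a|(t^2+a^4)$, we obtain (4.7). Thus $\theta_4<0$. $\square$

## 5. Optimality Conditions in Generic Families

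Fix the sets $C$, $Q_i$, $B_i$. An *$r$-parameter family* is a pair $(f,g)$ of $C^\infty$ functions that depend on an additional variable $p\in\mathbb R^r$. We denote the corresponding problems by $(P_p)$. The families form a Fréchet space under uniform convergence of all derivatives on compact sets. A property is *generic* if it holds on a countable intersection of open dense sets.

Cover each stratum of $C$, $Q_i$, $B_i$ by countably many charts as in Assumption 2.1. Jets will be taken in translates of these charts along the stratum. A *subtree* always contains the root and has all its leaves at depth $d$.

**Lemma 5.1:** *Fix a finite tree with cones, and a semialgebraic set $\Sigma\subset J^k$ with $\operatorname{ex}\Sigma>r$. For a generic family, no active tree at a feasible point of any $(P_p)$ has a subtree of this type whose $k$-jet lies in $\Sigma$.*

**Proof:** Fix the charts, and fix which branches belong to $f$ and which to $g$. The parameter $p$ and the positions of the nodes on their strata, with siblings of the same kind distinct, range over an open set $\Omega$ of dimension $r+\sum_va_v$. In an active tree, $f$ takes the same value at all its leaves and $g$ vanishes at all its leaves. These are $L'\ge L-1$ independent linear conditions on the values. Let

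$$\mathcal E_{f,g}:\Omega\to\mathbb R^{L'}\times J^k$$

record their residuals and the jet. We must show that generically $\mathcal E_{f,g}$ misses $\{0\}\times\Sigma$. Both $\Omega$ and $\Sigma$ are countable unions of compact sets. So the families with this property form a countable intersection of open sets, and it remains to prove density.

Add to $(f,g)$ a pair $h$ of polynomials in the variables other than $p$, of a fixed large degree. By Hermite interpolation, $h$ can have arbitrary values and $k$-jets at the leaves. So $(h,\omega)\mapsto\mathcal E_{(f,g)+h}(\omega)$ is a submersion. The preimage of $\{0\}\times\Sigma$ is a finite union of manifolds of codimension at least $L-1+\operatorname{codim}\Sigma>\dim\Omega$. Its projection to the space of $h$ therefore has measure zero. $\square$

**Theorem 5.2:** *Let the sets satisfy Basic Assumption 2.1, let $r\ge0$, and put $N:=N(r,d)$. For a generic $r$-parameter family, the following holds for every $p$ and every feasible point $x_0$ of $(P_p)$. The active tree is finite, and these statements are equivalent:*

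*(i) $x_0$ is a local minimizer;*

*(ii) $x_0$ is critical and $\theta_N\ge0$;*

*(iii) $\theta_N>0$;*

*(iv) $x_0$ is a strict local minimizer of order $r+2$.*

**Proof:** We apply Lemma 5.1 to countably many trees and sets.

Suppose that an active tree is infinite. Take a deepest node $v$ with infinitely many children. Form the subtree consisting of the path to $v$, of $s$ children of $v$, and of all their descendants. It is finite. Lemma 2.4 gives $m_w\ge1$ for all its nodes $w$ strictly below $v$. Summing the numbers $k_w$ over these nodes, as in (4.2), shows that such $1$-jets have excess at least $s-1-n-dn'$. For large $s$ this exceeds $r$. So, generically, all active trees are finite.

Next, $\operatorname{ex}U_N\ge r+1$. For $d\ge2$, and for $d=1$ with $r\le2$, this is Theorem 4.5. For $d=1$ with $r\ge3$ it is Theorem 4.6. The jet at a critical point is critical by Lemma 2.4. So, generically, $\theta_N\ne0$ at all critical points, which gives (ii)$\Rightarrow$(iii). Theorem 2.5 gives (i)$\Rightarrow$(ii), and (iv)$\Rightarrow$(i) is trivial.

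To prove (iii)$\Rightarrow$(iv), fix an even $k>N$. Regard jets as polynomials, and let $\Sigma$ be the semialgebraic set of critical jets $T\in J^k$ with

$$\sigma_l(T-\rho^k)=0\qquad(l=2,\dots,r+2).$$

Add the same polynomial $h_2(x)+\dots+h_{r+2}(x)$ to all components of $T$, where $h_l$ is a form of degree $l$. This does not affect criticality, and $\sigma_l$ does not depend on $h_{l+1},\dots,h_{r+2}$. By Lemma 4.4, the equation $\sigma_l=0$ confines $h_l$ to a set with empty interior. Hence $\operatorname{ex}\Sigma\ge r+1$, and generic families avoid $\Sigma$.

Now let $\theta_N>0$, and let $T$ be the $k$-jet at $x_0$. Then $\theta_k(T)=+\infty$, and $\varphi\ge T-\rho^k$ near $0$. So, for small $\varepsilon$ and for $x\in K_o\setminus\{0\}$ near $0$,

$$\Phi(x)\ge\mathrm{Val}_\varepsilon[T-\rho^k](x)\ge0.$$

All the numbers $\sigma_l(T-\rho^k)$ are thus nonnegative. Since $T\notin\Sigma$, one of them with $l\le r+2$ is positive. Therefore $\Phi(x)\ge c|x|^{r+2}$, and (iv) follows as in Theorem 3.2. $\square$

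## 6. Sharpness of the Order

**Theorem 6.1:** *For every $r\ge0$ and $d\ge1$ there are sets satisfying Basic Assumption 2.1, with $B_1=\emptyset$, and a nonempty open set of $r$-parameter families with the following property. For each family $f$ in this set there are a parameter $p$, a point $x_0\in C$ and a smooth function $\tilde f$ such that:*

*(a) $f(\cdot,p)$ and $\tilde f$ have the same active tree at $x_0$, and the same derivatives of order less than $N(r,d)$ at its leaves;*

*(b) $x_0$ is a local minimizer for exactly one of the two problems.*

**Proof:** First let $N(r,d)=r+2$. Take $C=\mathbb R$, and let all $Q_i$ be points. For $f^0=x^{r+2}+\sum_{l=1}^rp_lx^l$, the equations $\partial_x^lf=0$, $l=1,\dots,r+1$, have a nonsingular solution at $(x,p)=0$. So they have a solution $(x_0,p)$ for every nearby family. One of the functions $f(x_0,p)\pm(x-x_0)^{2r+2}$ serves as $\tilde f$.

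Otherwise $N(r,d)=2j$ with $j\ge3$, where $r=j+1$ if $d=1$ and $r=j$ if $d\ge2$. We use the standard unfolding of a quartic extremum (see e.g. [4]). Put $I:=[-\frac14,\frac14]$ and

$$f^0(u,v,\alpha,p):=\eta\big[(\alpha^2-U)^2+v(\alpha+p_j)-v^2\big]+U^j+\sum_{l=1}^{j-1}p_lU^l .$$

- If $d=1$, take $\eta=-1$ and $U=u+p_0$. The decision variable is $x=(u,v)\in C:=\mathbb R_+\times\mathbb R$, and $\alpha\in Q_1:=I$.
- If $d\ge2$, take $\eta=1$ and $U=u$. The decision variable is $x=u\in C:=\mathbb R$, while $v\in Q_1:=I$ and $\alpha\in Q_2:=I$. Any further $Q_i$ are points.

Let $f$ be close to $f^0$, together with sufficiently many derivatives, on a large ball.

*The curve of double optima.* Hermite interpolation in $\alpha$ at the double nodes $b\pm t$ gives

$$f=\sum_{l=0}^3T_l\,(\alpha-b)^l+\eta R\,\big((\alpha-b)^2-t^2\big)^2,$$

where $\eta R$ is a fourth divided difference. The functions $T_l(u,v,b,t,p)$ and $R(u,v,b,t,p,\alpha)$ are smooth and even in $t$, and they depend continuously on $f$. For $f^0$ we have $R=1$ and

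$$\eta T_3=4b,\qquad\eta T_2=6b^2+2t^2-2U,\qquad\eta T_1=4b^3-4Ub+v.$$

The system $T_1=T_2=T_3=0$ is nonsingular in $(u,v,b)$ at the origin. For $f^0$ its solution is $U=t^2$, $v=b=0$, and there $T_0=t^{2j}+\sum_{l=1}^{j-1}p_lt^{2l}$. For $f$, the implicit function theorem gives nearby solutions $u(t,p),v(t,p),b(t,p)$, with a value $h(t,p)$ of $T_0$. All four functions are even in $t$.

We determine $p$ from the equations

$$f_v\big(u(0,p),v(0,p),b(0,p),p\big)=0,\qquad\partial_t^{2l}h(0,p)=0\quad(l=1,\dots,j-1),$$

together with $u(0,p)=0$ if $d=1$. For $f^0$ the left-hand sides are $\eta p_j$, $(2l)!\,p_l$ and $-p_0$. So a solution near $0$ exists for $f$. We fix it and omit $p$ from the notation. Then

$$f(u(t),v(t),\alpha)=h(t)+\eta R\,\big((\alpha-b(t))^2-t^2\big)^2\qquad(\alpha\in I),\tag{6.1}$$

$$h(t)=h(0)+\kappa t^{2j}+O(t^{2j+2}),\qquad u(t)=u(0)+\gamma t^2+O(t^4),$$

where $R$, $\kappa$ and $\gamma$ lie in $(\frac12,2)$.

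The function $\eta f$ is strictly concave in $v\in I$. Also $f_v(u(t),v(t),b(t)\pm t)=\pm\gamma't+O(t^2)$ with $\gamma'\ne0$. Hence, for small $t>0$ and every $v\in I$,

$$\eta f(u(t),v,\alpha)\le\eta h(t)\quad\text{for one of the two points }\alpha=b(t)\pm t.\tag{6.2}$$

Put $\tilde f:=f-4(\alpha-b(0))^{2j}$, and let $\tilde F$ be the corresponding objective. At $\alpha=b(0)$, the derivatives of $f$ and $\tilde f$ of order less than $2j$ agree.

*The case $d=1$.* Let $x_0:=(0,v(0))$. By (6.1), $b(0)$ is the only active index for both $f$ and $\tilde f$. By (6.2), $F(u(t),v)\ge h(t)\ge h(0)=F(x_0)$ for small $t>0$, and by continuity also for $t=0$. So $x_0$ is a local minimizer of $F$ on $C$.

Now consider $\tilde f$ at $x=(u(t),v(t))$, with $t>0$ small. If $|(\alpha-b(t))^2-t^2|\ge t^{5/2}$, then $\tilde f\le h(t)-t^5/2<h(0)$. Otherwise $|\alpha-b(0)|=t+o(t)$, and

$$\tilde f\le h(0)+(\kappa-4+o(1))t^{2j}<h(0).$$

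So $x_0$ is not a local minimizer of $\tilde F$.

*The case $d\ge2$.* Let $x_0:=u(0)$. For $v\ne v(0)$, strict concavity gives $\tilde f(x_0,v,b(0))=f(x_0,v,b(0))<h(0)$. For $v=v(0)$, both functions have the unique minimizer $\alpha=b(0)$, with value $h(0)$. This follows from (6.1), because $|\alpha-b(0)|\le\frac13$ and hence $4|\alpha-b(0)|^{2j-4}<\frac12$ on $I$. So both active trees consist of the single path $(v(0),b(0))$.

By (6.2), $\tilde F(u(t))\le h(t)-(4+o(1))t^{2j}<h(0)$ for small $t>0$. So $x_0$ is not a local minimizer of $\tilde F$.

On the other hand, (6.1) gives $F(u(t))\ge h(t)\ge h(0)$. This covers all $x\ge x_0$ near $x_0$. For $x<x_0$, put $s=t^2$. Let $\bar u,\bar v,\bar b,\bar R$ be the Taylor polynomials of degree $2$ in $s$ of the even functions $u,v,b,R$ occurring in (6.1). Since $j\ge3$,

$$f(\bar u(s),\bar v(s),\alpha)=h(0)+\bar R(s,\alpha)\big((\alpha-\bar b(s))^2-s\big)^2+O(|s|^3)$$

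for $s\ge0$, uniformly in $\alpha\in I$. The error term is a smooth function of $(s,\alpha)$, so the estimate also holds for $s<0$. For small $s<0$ the right-hand side exceeds $h(0)$, and $\bar u(s)$ covers a left neighbourhood of $x_0$. Thus $x_0$ is a local minimizer of $F$. $\square$

**Remarks:** ($\alpha$) Generalized semi-infinite constraints described by inequalities are included at depth two. Consider the requirement that $g_0(x,\beta)\le0$ for all $\beta\in B_1$ satisfying $g_1(x,\beta)\ge0,\dots,g_s(x,\beta)\ge0$. Put $G:=\max_\beta\min_{0\le l\le s}g_l$. The set so defined lies between $\{G<0\}$ and $\{G\le0\}$, and our arguments use only these two inclusions. So Theorem 5.2 holds for such programs with order $\max\{r+2,2r\}$. We do not claim that this order is sharp for that subclass.

($\beta$) The number $N(r,d)$ is the exact worst case over all sets satisfying Basic Assumption 2.1. For particular sets a lower order may suffice.

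($\gamma$) As in [14], the active indices are regarded as known. Once they are known, the sign of $\theta_N$ can be found by quantifier elimination. We make no claim about the cost of this computation.
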